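# The Price of Markov Policies in Adversarial MDPs with Stochastic Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic constrained MDPs with adversarial losses, where stochastic constraints must hold in every episode. Starting from a baseline with margin $d$, Zuo and Stradi (2026) obtain regret $\tilde O(\sqrt T/\rho+1/(d\rho))$, where $\rho$ is the Slater margin. Their algorithm tosses a coin in each episode and sometimes runs an infeasible policy. We determine what it costs to remove the coin, so that every executed policy is Markov and feasible.

Let $L$ be the horizon and $\sigma^2$ the largest cost variance of a policy. Up to size and logarithmic factors, the optimal additive regret terms with and without the coin are
$$\Psi_{\rm mix}=\frac{\sigma^2+L\rho}{d\rho},\qquad \Psi_{\rm Mk}=\min\left\{\frac{\sigma^2+Ld}{d^2},\ \frac{\sqrt{L^3(\sigma^2+L\rho)}}{d\rho}\right\}.$$
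Thus Markov policies attain the worst-case rate in $T$, $d$ and $\rho$, but they can lose a factor $\rho^{-1/2}$ when the noise is small. They also lose in the worst case over noise levels. As the failure probability $\delta$ vanishes, and for small margins, the optimal time to learn margin $\rho/2$ safely has order $L^2\log(1/\delta)/(d\rho)$ with the coin and $L^{5/2}\log(1/\delta)/(d\rho)$ without it.

## 1 Introduction

In a constrained Markov decision process (CMDP), a learner minimizes losses while keeping expected costs below given thresholds. Under *hard* constraints, the thresholds apply to each episode of learning. The learner is therefore given a baseline policy, certified to satisfy the constraints with some margin $d>0$. This margin may be far below the best achievable one, the Slater margin $\rho$.

Zuo and Stradi (2026) show that a poor baseline costs only an additive $1/(d\rho)$ in regret. Their algorithm MA-OPS, like S-OPS of Stradi et al. (2025), draws either the baseline or an exploratory policy and follows it for a whole episode. The constraints hold on average over this draw. The policy that is drawn may violate them.

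With known transitions the draw is unnecessary, since any mixture has the same occupancy measure as some Markov policy (Derman and Strauch, 1966; Altman, 1999). That Markov policy depends on the transitions, however, and a learner can only estimate them. The tabular algorithms that run only feasible Markov policies assume stochastic losses and pay an additive $1/d^2$ (Table 1). This raises the following question.

> *Can the guarantee of MA-OPS be strengthened so that every executed policy is Markov and feasible, and what does this cost?*

We answer it with matching upper and lower bounds. The rate $\sqrt T/\rho+1/(d\rho)$ survives. Even so, Markov learners explore strictly more slowly than learners that use mixtures, and we find the exact gap.

**Table 1.** Guarantees with zero constraint violation. Logarithmic factors and factors depending on the size of the CMDP are omitted.

| Algorithm | Losses | Policies | Regret | Lower bound on the additive term |
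|---|---|---|---|---|
| OptPess-LP (Liu et al., 2021), DOPE+ (Yu et al., 2025) | Stoch. | Markov | $\sqrt T/d+1/d^2$ | — |
| MA-OPS (Zuo and Stradi, 2026) | Adv. | Mixtures | $\sqrt T/\rho+1/(d\rho)$ | $1/(d\rho)$ |
| **Mixture variant (Theorems 1, 3)** | Adv. | Mixtures | $(1+\sigma/\rho)\sqrt T+\Psi_{\rm mix}$ | $\Psi_{\rm mix}$ |
| **MM-OPS (Theorems 1, 3)** | Adv. | Markov | $(1+\sigma/\rho)\sqrt T+\Psi_{\rm Mk}$ | $\Psi_{\rm Mk}$ |

### 1.1 Original Contribution

- **Lower bound for Markov learners.** On one explicit CMDP, every safe Markov learner incurs linear regret for $\Omega(\Psi_{\rm Mk}\log(1/\delta))$ episodes (Theorem 3). With three steps and two constraints, this gives instances where Markov regret is $\Omega(T)$ and mixtures achieve $\tilde O(T^{3/4})$.
- **Matching algorithm.** *Markov Margin-adaptive Optimistic Policy Search* (MM-OPS) runs only feasible Markov policies. It matches the lower bound in $d$, $\rho$ and $\sigma$ without knowing $\rho$ or $\sigma$ (Theorem 1).
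- **Optimal noise dependence for mixtures.** A variant that keeps the coin sharpens the term $1/(d\rho)$ of MA-OPS to $\Psi_{\rm mix}$, which is optimal among all learners (Theorems 1 and 3).
- **Exact price in the horizon.** At high confidence, the worst-case price of Markov policies is $\Theta(\sqrt L)$, with no hidden size or logarithmic factor (Theorem 2 and Corollary 1).

### 1.2 Related Work

Liu et al. (2021), Bura et al. (2022) and Yu et al. (2025) run the baseline until its cost has been re-estimated to accuracy $d$, which takes order $1/d^2$ episodes. For a conservative reward constraint, Li et al. (2023) give one Markov algorithm and one that randomizes per episode. They prove the same bound for both, again with an inverse-square term. Converting a mixture into a Markov policy inside a model is a standard device in this literature, used for example by Huang et al. (2023). We know of no earlier statistical separation between Markov policies and mixtures in tabular CMDPs. Gan and Mandal (2026) separate policy classes under a different kind of constraint, for which the classes already differ in planning.

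We take the optimistic margin search, its factor-two test and the stopped change of measure from Zuo and Stradi (2026). Loss minimization follows Jin et al. (2020) and Stradi et al. (2025). Our noise level is the maximum policy variance of Zhou et al. (2023), applied to costs. Comparing two policies up to their first disagreement goes back to Kakade and Langford (2002) and Schulman et al. (2015). Li and Tsuchiya (2026) and Zhang (2026) recently obtained minimax rates for unconstrained adversarial MDPs. We do not optimize the dependence on the number of states in Theorem 1.

## 2 Preliminaries

We use the model of Zuo and Stradi (2026). The state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and the action set is $A$. An unknown kernel $P$ moves each layer to the next. In episode $t\in[T]$, a non-anticipating adversary picks $\ell_t\in[0,1]^{X\times A}$. A matrix of $m$ cost vectors in $[0,1]^{X\times A}$ is drawn i.i.d., independently of the transitions. Cost $i$ at $(x,a)$ has mean $g_i(x,a)$ and variance $v_i(x,a)$. The learner sees its trajectory and the losses and costs along it.

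The true *model* is $M=(P,G)$, where $G=(g_i)_{i\in[m]}$. Let $q^{P,\pi}(x,a)$ be the probability that policy $\pi$ visits $(x,a)$, and let $q^{P,\pi}(x)=\sum_aq^{P,\pi}(x,a)$. Write $V_i^M(\pi)=g_i^\top q^{P,\pi}$. Given thresholds $\alpha\in[0,L]^m$, the *margin* of $\pi$ in $M$ is $\min_i(\alpha_i-V_i^M(\pi))$. A policy is *feasible* if its margin is nonnegative. The Slater margin $\rho$ is the largest margin of any policy.

### 2.1 Markov Learners under Hard Constraints

**Assumption 1.** The learner is given a Markov policy $\pi^\diamond$ and $\beta\in[0,L]^m$ with $V_i^M(\pi^\diamond)\le\beta_i<\alpha_i$ for all $i$.

Set $d=\min_i(\alpha_i-\beta_i)$, so that $0<d\le\rho\le L$. Before episode $t$ the learner chooses a policy $\pi_t$, with occupancy $q_t$. Its regret is $R_T=\sum_t\ell_t^\top(q_t-q^\star)$, where $q^\star$ is the best feasible occupancy in hindsight.

A learner is *$\delta$-safe* if, on every instance satisfying Assumption 1, all the $\pi_t$ are feasible with probability at least $1-\delta$. In general $\pi_t$ may have memory within the episode, as a mixture does. A *Markov learner* always chooses a Markov policy $\pi_t(a\mid x)$, which may randomize over actions. If it chooses $\pi_t$ at random, the realized policy must be feasible.

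Let $V_i^\pi(y)$ be the expected cost-to-go from $y$. The *noise level* $\sigma\in[0,L]$ is defined by
$$\sigma^2=\max_{i,\ \pi\text{ Markov}}\ \sum_{x,a}q^{P,\pi}(x,a)\Big[v_i(x,a)+\operatorname{Var}_{y\sim P(\cdot\mid x,a)}V_i^\pi(y)\Big].$$
The rates $\Psi_{\rm mix}$ and $\Psi_{\rm Mk}$ are those in the abstract. They satisfy $L/d\le\Psi_{\rm mix}\le2\Psi_{\rm Mk}$.

We write $D=|A|\sum_k|X_k||X_{k+1}|\le|X|^2|A|$ and $\Lambda=\log(1/\delta)$. The squared Hellinger distance is $\mathsf H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\tilde O$ hides logarithms of $T,m,|X|,|A|,1/\delta$.

## 3 Removing the Episode-Level Coin

### 3.1 Blending Two Policies

Fix a reference kernel $\bar P$ and Markov policies $\pi,\pi'$ with occupancies $\bar q,\bar q'$ under $\bar P$. For $\kappa\in[0,1]$, the *blend from $\pi$ to $\pi'$* is the Markov policy
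$$\pi_\kappa(\cdot\mid x)=(1-\theta(x))\,\pi(\cdot\mid x)+\theta(x)\,\pi'(\cdot\mid x),\qquad \theta(x)=\frac{\kappa\bar q'(x)}{(1-\kappa)\bar q(x)+\kappa\bar q'(x)}.$$
We set $\theta(x)=0$ if $\bar q'(x)=0$, and $\theta(x)=1$ if $\bar q(x)=0<\bar q'(x)$. Then $\pi_\kappa$ is continuous in $\kappa$, and induction over the layers gives
$$q^{\bar P,\pi_\kappa}=(1-\kappa)\bar q+\kappa\bar q',\qquad q^{\bar P,\pi_\kappa}(x)\,\theta(x)=\kappa\bar q'(x).\tag{1}$$

### 3.2 Cost Guarantee

Under the true kernel, (1) fails. The next lemma shows that the main part of the resulting error shrinks with $\kappa$.

**Lemma 3.1 (Blending error).** *Suppose $\mathsf H^2(\bar P(\cdot\mid x,a),P(\cdot\mid x,a))\le2b(x,a)$ for all $(x,a)$. Let $\kappa\le1/2$ and $h=b^\top q^{\bar P,\pi_\kappa}$. Then for every $g\in[0,1]^{X\times A}$,*
$$g^\top q^{P,\pi_\kappa}\le(1-\kappa)\,g^\top q^{P,\pi}+\kappa\,g^\top q^{\bar P,\pi'}+20\sqrt{L^3\kappa h}+48Lh .$$

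The first term is the true cost of $\pi$. When $\pi$ is the baseline, the certificate $\beta$ bounds it, so it need not be re-estimated.

### 3.3 Proof Sketch

We run $\pi_\kappa$ and $\pi$ together until they first disagree. By (1), they disagree with probability at most $L\kappa$ under $\bar P$. Their weighted cost difference therefore has second moment $O(L^3\kappa)$. A Hellinger bound transfers its mean from $\bar P$ to $P$. Appendix A has the full proof.

## 4 MM-OPS: How to Explore Safely with Markov Policies

Before episode $t$, MM-OPS builds a confidence set $\mathcal M_t$ of models from all earlier episodes (Appendix A.3). This is the product of a set $\mathcal P_t$ of kernels and a box of mean costs with lower corner $\underline G_t$. Let $\underline\rho_t(\pi)$ be the smallest margin of $\pi$ over $\mathcal M_t$. With visit counts $N_t$ and $\iota=\log(16m|X|^2|A|T/\delta)$, define
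$$b_t(x,a)=\min\Big\{1,\ \frac{64|X_{k+1}|\,\iota}{\max\{1,N_t(x,a)\}}\Big\},\qquad x\in X_k .$$
A blend can be certified by an absolute test, or by a test relative to the baseline:
$$\underline\rho_t(\pi_\kappa)\ge0,\tag{2}$$
$$\sqrt{L^3\kappa h}+Lh\le d/96,\quad\text{where }h=b_t^\top q^{\bar P,\pi_\kappa}.\tag{3}$$

**Algorithm 1 (MM-OPS).** Set $\eta=\gamma=\sqrt{L/(|X||A|T)}$. Let $\tilde q(x,a,x')$ be uniform on each layer. In episode $t$:

1. **Optimistic margin.** Choose $\bar P\in\mathcal P_t$ and a Markov policy $\hat\pi$ that maximize the margin of $\hat\pi$ in $(\bar P,\underline G_t)$. Call the maximum $\bar\rho_t$.
2. **Search episode**, if $2\underline\rho_t(\hat\pi)<\bar\rho_t$. Blend from $\pi^\diamond$ to $\hat\pi$ under $\bar P$. Run the blend with the largest $\kappa_t\in[0,1/2]$ that passes (2) or (3).
3. **Learning episode**, otherwise.
   - Project $\tilde q$ in relative entropy onto the occupancies $q$ that are realizable in $\mathcal P_t$ and satisfy $\underline G_t^\top q\le\alpha$. Call the result $\hat q_t$, and reset $\bar P$ to a kernel in $\mathcal P_t$ that realizes it.
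   - Blend from $\hat\pi$ to the policy of $\hat q_t$ under $\bar P$. Run the blend with the largest $\kappa_t\in[0,1]$ that passes (2).
   - If $\kappa_t\ge1/2$, set $\tilde q(x,a,x')\leftarrow\hat q_t(x,a,x')e^{-\eta\hat\ell_t(x,a)}$.

If no weight passes in step 2 or 3, set $\kappa_t=0$ and run the policy from which the blend starts. If the projection does not exist, run $\pi^\diamond$.

The loss estimate is $\hat\ell_t=\ell_tI_t/(u_t+\gamma)$. Here $I_t$ indicates the visited pairs and $u_t(x,a)=\max_{P'\in\mathcal P_t}q^{P',\pi_t}(x,a)$. We study statistical performance only and make no claim about running time.

**Mixture variant.** Only step 2 changes. The variant runs $\hat\pi$ with probability $d/(d+[-\underline\rho_t(\hat\pi)]_+)$ and $\pi^\diamond$ otherwise. This is essentially the exploration rule of MA-OPS.

## 5 Theoretical Guarantees

### 5.1 Main Result

**Theorem 1 (Regret and constraint violation).** *Under Assumption 1, the following hold for MM-OPS with probability at least $1-\delta$. Every executed policy is Markov and feasible. There are at most $\tilde O(LD\,\Psi_{\rm Mk})$ search episodes, and in every other episode $\hat\pi$ has certified margin at least $\rho/2$. Moreover,*
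$$R_T\le\tilde O\Big(L|X|\sqrt{|A|T}\,\Big(1+\frac\sigma\rho\Big)+L^2D\,\Psi_{\rm Mk}+|X|^3|A|\Big).$$
*With the same probability, every policy of the mixture variant is feasible and the same bounds hold with $\Psi_{\rm mix}$ in place of $\Psi_{\rm Mk}$.*

**Remark 1.** Since $\sigma,\rho\le L$, the leading term is at most that of MA-OPS, and $\Psi_{\rm Mk}=O(L^{5/2}/(d\rho))$. So the coin is not needed for the rate $\sqrt T/\rho+1/(d\rho)$. For Markov policies this improves the margin dependence $\sqrt T/d+1/d^2$ of DOPE+, and it allows adversarial losses.

The size factors in Theorem 1 hide the role of the horizon. They disappear at high confidence. A *$\delta$-safe search* runs until a stopping time $\tau$ and returns a Markov policy with upper bounds on its costs. On every instance satisfying Assumption 1, with probability at least $1-\delta$, all its policies must be feasible and any returned bounds must be valid.

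**Theorem 2 (Safe search at high confidence).** *There is a $\delta$-safe Markov search with the following property. On each fixed instance, with probability tending to one as $\delta\to0$, it certifies a margin of at least $\rho/2$ and*
$$\tau\le C\,\frac{L^{5/2}\log(1/\delta)}{d\rho}.$$
*A search that uses mixtures achieves the same with $L^2$ in place of $L^{5/2}$.*

### 5.2 Proof Analysis

Both theorems rest on one calculation. For Theorem 1, we measure the information in an episode by $b_t^\top q_t$, whose total is $\tilde O(D)$. While $\hat\pi$ is uncertified, its own uncertainty is at least of order
$$J=\frac{\rho^2}{\sigma^2+L\rho}.$$
By (1), the blend then has $h\ge c\kappa J$. At the largest admissible weight, test (3) is tight, so $\sqrt{L^3\kappa h}$ is about $d$. Eliminating $\kappa$ gives $h\ge cd\sqrt{J/L^3}$, the reciprocal of the second term of $\Psi_{\rm Mk}$. Test (2) gives the first term. For Theorem 2, a short pilot phase finds a good policy, and a doubling schedule for $\kappa$ certifies it. The proofs are in Appendices B and C.

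## 6 Regret Lower Bound

**Theorem 3 (Lower bound).** *Let $L\ge3$, $0<d\le\rho\le1/128$ and $0\le\sigma\le L$. There is a CMDP with horizon $L$, margins $d$ and $\rho$, and noise level at most $\sigma$, on which the following holds for all $T$ and all $\delta\le1/16$. Let*
$$n=\min\{T,\ \lceil c\,\Psi_{\rm Mk}\log(1/\delta)\rceil\}.$$
*For every $\delta$-safe Markov learner, with probability at least $1/2-\delta$, none of $\pi_1,\dots,\pi_n$ has margin above $2d$, and $R_T\ge Ln/6$. For an arbitrary $\delta$-safe learner, the same holds with $\Psi_{\rm mix}$.*

*The CMDP has two actions, $O(L^2)$ states, constant losses and at most $L+1$ constraints. For $L=3$ it has two constraints.*

**Corollary 1 (The price of Markov policies).**

1. *Take $L=3$, $\sigma^2=\rho\le1/128$, $d=\rho^{3/2}$ and $T=\lceil\rho^{-2}\rceil$. On the instance of Theorem 3, every $\delta$-safe Markov learner has regret $\Omega(T)$ with constant probability. The mixture variant has regret $\tilde O(T^{3/4})$.*
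2. *Let $L\ge3$, $\rho\le1/128$ and $d\le\rho/(5\sqrt L)$. In the limit of Theorem 2, the optimal worst-case search time is $\Theta(L^2\Lambda/(d\rho))$ in general and $\Theta(L^{5/2}\Lambda/(d\rho))$ for Markov searches.*

*Proof.* In the first case $\Psi_{\rm Mk}=\Theta(\rho^{-2})$, while $\Psi_{\rm mix}$ and $\sigma\sqrt T/\rho$ are $\Theta(\rho^{-3/2})$. Apply Theorems 1 and 3. In the second case, let a search be followed by its returned policy whenever that policy is certified feasible, and by $\pi^\diamond$ otherwise. This is a $\delta$-safe learner. Since $\rho/2>2d$, Theorem 3 with $\sigma=L$ matches Theorem 2. ∎

**Remark 2.** For fixed $L$, the ratio $\Psi_{\rm Mk}/\Psi_{\rm mix}$ is $O(\rho^{-1/2})$, so the first gap is the largest possible. When $\sigma^2\ge\rho$ and $d\ge\sigma\rho$, we have $\Psi_{\rm Mk}=\Theta(\sigma^2/d^2)$. In this range the inverse-square term of earlier Markov algorithms is unavoidable, although mixtures pay only $\sigma^2/(d\rho)$.

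**Remark 3.** The proof uses safety on an instance with a smaller Slater margin, so it concerns learners that are not told $\rho$. We do not know whether a gap exists with a single constraint, or whether a bounded number of constraints can force the full factor $\sqrt L$.

The hard instance is a noisy corridor. The good policy walks through it, while the baseline falls into each corridor state with a small probability $p$ and leaves at once. The constraints require the flow along the corridor to be nearly conserved. A mixture conserves it automatically, because it remembers how it entered. A Markov policy must instead tune its exit probabilities to $p$.

A Markov learner that sends much more than $p$ through the corridor must therefore know the entry probabilities very precisely. A learner that sends only $O(p)$ learns slowly whether the corridor is good. Choosing $p$ to balance these two delays gives $\Psi_{\rm Mk}$. The proof is in Appendix D.

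## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.
- A. Bura, A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai, J.-F. Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS, 2022.
- C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37, 1966.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
- J. Gan, D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
- R. Huang, J. Yang, Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. ICLR, 2023.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
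- A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent, M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. NeurIPS, 2020.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- D. Li, R. Huang, C. Shen, J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. ICML, 2023.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- J. Schulman, S. Levine, P. Moritz, M. Jordan, P. Abbeel. Trust region policy optimization. ICML, 2015.
- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning adversarial MDPs with stochastic hard constraints. ICML, 2025.
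- K. Yu, D. Lee, W. Overman, D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. *Reinforcement Learning Journal* 6, 2025.
- M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- R. Zhou, Z. Zhang, S. Du. Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. ICML, 2023.
- Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

## Appendix A: Perturbation and Confidence Bounds

### A.1 Hellinger Inequalities

Both parts of the next lemma are known. For (ii), see Jayram (2009) and Foster et al. (2024). We include short proofs.

**Lemma A.1.** *(i) If $|f|\le B$, then $|E_{p'}f-E_pf|\le2\sqrt{E_pf^2}\,\mathsf H(p,p')+B\,\mathsf H^2(p,p')$. If also $f\ge0$, then $E_{p'}f\le2E_pf+2B\,\mathsf H^2(p,p')$.*

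*(ii) Take two finite layered Markov chains with a common start and kernels $Q,Q'$. Their path laws satisfy*
$$\mathsf H^2\le8\,E_Q\sum_k\mathsf H^2\big(Q(\cdot\mid s_k),Q'(\cdot\mid s_k)\big).$$

*Proof.* (i) Write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and apply Cauchy–Schwarz. The second claim follows from $E_pf^2\le BE_pf$ and AM–GM.

(ii) Let $e(s)\in[0,1]$ be half the squared Hellinger distance between the two path laws from $s$. Let $r=\mathsf H(Q(\cdot\mid s),Q'(\cdot\mid s))$. Let $\bar e$ and $\upsilon$ be the mean and variance of $e$ under $Q(\cdot\mid s)$. Since $\sum_y\sqrt{QQ'}=1-r^2/2$,
$$e(s)=\frac{r^2}2+\sum_y\sqrt{QQ'}\,e(y)\le\frac{r^2}2+\bar e+\sum_y\sqrt Q\big(\sqrt{Q'}-\sqrt Q\big)(e(y)-\bar e)\le\bar e+\frac{r^2}2+r\sqrt\upsilon .$$
The function $\phi(z)=z+z^2$ is increasing and 3-Lipschitz on $[0,1]$. Hence
$$\phi(e(s))\le\phi(\bar e)+\tfrac32r^2+3r\sqrt\upsilon\le\phi(\bar e)+\upsilon+4r^2=E_{y\sim Q(\cdot\mid s)}\phi(e(y))+4r^2 .$$
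Iterate over the layers, and use $e\le\phi(e)$ at the start. ∎

### A.2 Proof of Lemma 3.1

Start two walkers together at $x_0$. While they are together at $x$, with probability $1-\theta(x)$ they take a common action from $\pi$ and a common transition. With probability $\theta(x)$ they split for good, the first acting by $\pi'$ and the second by $\pi$. After that they move independently under $\pi_\kappa$ and $\pi$. Under any kernel, the first walker has the law of $\pi_\kappa$ and the second has the law of $\pi$.

Let $Y$ be the total $g$-cost of the first walker minus $1-\kappa$ times that of the second. Then $|Y|\le L$, and $|Y|\le\kappa L$ if there is no split. Under $\bar P$, (1) bounds the probability of a split by $L\kappa$. Therefore
$$E_{\bar P}Y^2\le2L^3\kappa,\qquad E_{\bar P}Y=\kappa\,g^\top q^{\bar P,\pi'}.$$

The pair of walkers is a Markov chain whose action steps do not depend on the kernel. Squared Hellinger distance is subadditive over products, and $b^\top q^{\bar P,\pi}\le2h$ by (1). By Lemma A.1(ii), the laws of the pair under $\bar P$ and $P$ have $\mathsf H^2\le16(h+2h)=48h$. Lemma A.1(i) now gives
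$$E_PY\le E_{\bar P}Y+20\sqrt{L^3\kappa h}+48Lh,$$
which is the claim. ∎

### A.3 Confidence Sets

A pair with $N=N_t(x,a)\le1$ is unrestricted. Otherwise put $e=\iota/(N-1)$, and let $\hat P$, $\hat g_i$ and $\hat v_i$ be the empirical kernel, mean and sample variance. The set $\mathcal M_t$ consists of the models with costs in $[0,1]$ that satisfy, entrywise,
$$|P'-\hat P|\le2\sqrt{\hat Pe}+\tfrac{14}3e,\qquad|g_i'-\hat g_i|\le2\sqrt{\hat v_ie}+\tfrac{14}3e .$$
Thus $\mathcal P_t$ is the set used by Zuo and Stradi (2026), with confidence parameter $\delta/2$.

Dividing the first inequality by $\sqrt{P'}+\sqrt{\hat P}$ shows that $r=|\sqrt{P'}-\sqrt{\hat P}|$ satisfies $r\le2\sqrt e+14e/(3r)$ when $r>0$. So $r\le4\sqrt e$, and
$$\mathsf H^2(P'(\cdot\mid x,a),P''(\cdot\mid x,a))\le2b_t(x,a)\qquad\text{for all }P',P''\in\mathcal P_t.\tag{A.1}$$

We cite two facts from Zuo and Stradi (2026, Lemmas C.2 and C.4), which build on Jin et al. (2020). They apply to any predictable sequence of Markov policies and any non-anticipating losses. With probability at least $1-3\delta/8$, we have $P\in\mathcal P_t$ for all $t$ and, for all choices $P_t\in\mathcal P_t$ and all occupancies $q$,
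$$\sum_t\big(\|u_t-q_t\|_1+\|q^{P_t,\pi_t}-q_t\|_1\big)\le\tilde O\big(L|X|\sqrt{|A|T}+|X|^3|A|\big),\tag{A.2}$$
$$\sum_t\|\hat\ell_t\|_1\le|X||A|T+\tilde O(L/\gamma),\qquad\sum_t(\hat\ell_t-\ell_t)^\top q\le\tilde O(L/\gamma).\tag{A.3}$$

For the costs we use Maurer and Pontil (2009, Theorems 4 and 10). For a fixed pair, constraint and count, with probability at least $1-3\exp(-\iota)$, the mean $g_i$ lies in its interval and $\sqrt{\hat v_i}\le\sqrt{v_i}+\sqrt{2e}$. A union bound costs at most $\delta/8$. On these events $M\in\mathcal M_t$, and every model in $\mathcal M_t$ satisfies
$$|g_i'-g_i|\le4\sqrt{v_ie}+15e\ \text{ when }N\ge2,\qquad\text{hence always}\quad|g_i'-g_i|\le\sqrt{v_ib_t}+b_t.\tag{A.4}$$

Finally, summing over the visits to each pair gives $\sum_tb_t^\top I_t\le64\iota D(2+\log T)$. Each summand lies in $[0,L]$ and has conditional mean $b_t^\top q_t$. By the multiplicative Chernoff bound for adapted sequences, with probability at least $1-\delta/4$,
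$$\sum_tb_t^\top q_t\le2\sum_tb_t^\top I_t+2L\log(4/\delta)=\tilde O(D).\tag{A.5}$$
Let $\mathcal E$ be the intersection of these events. It has probability at least $1-3\delta/4$.

**Lemma A.2.** *On $\mathcal E$, let $\bar M,M'\in\mathcal M_t$, let $\pi$ be Markov, and put $h=b_t^\top q^{\bar P,\pi}$. Then*

*(a) $h\le130L\,b_t^\top q^{P,\pi}$;*

*(b) $|V_i^{M'}(\pi)-V_i^{\bar M}(\pi)|\le W(h):=C(\sigma\sqrt h+Lh)$ for every $i$.*

*Proof.* By (A.1), Lemma A.1(ii) and the triangle inequality, the trajectory laws of $\pi$ under any $P',P''\in\mathcal P_t$ have $\mathsf H^2\le64h$. So for $f\in[0,1]^{X\times A}$,
$$f^\top q^{P',\pi}\le2f^\top q^{P'',\pi}+128Lh.\tag{A.6}$$
Part (a) is (A.6) with $f=b_t$ and with $P$ as the reference kernel.

For (b), it suffices to compare an arbitrary $M'\in\mathcal M_t$ with $M$. Drawing one action per state in advance writes $\pi$ as a mixture of deterministic Markov policies $\omega$, with weights that do not depend on the kernel. Under $(P,\omega)$, the sum of mean costs has variance at most $\sigma^2$, by the law of total variance. Apply Lemma A.1(i) to this sum after centering it, and average over $\omega$ using Jensen's inequality. This gives
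$$|g_i^\top(q^{P',\pi}-q^{P,\pi})|\le16\sigma\sqrt h+64Lh .$$
By (A.6), (A.4) and Cauchy–Schwarz,
$$|g_i'-g_i|^\top q^{P',\pi}\le2\sqrt{h\,v_i^\top q^{\bar P,\pi}}+130Lh .$$
Another use of (A.6) gives $v_i^\top q^{\bar P,\pi}\le2\sigma^2+128Lh$. Adding the two bounds proves (b). ∎

We will use (b) through the implication
$$W(h)\ge y>0\ \Longrightarrow\ h\ge c\,y^2/(\sigma^2+Ly).\tag{A.7}$$

## Appendix B: Proof of Theorem 1

We work on $\mathcal E$. Write $\bar M=(\bar P,\underline G_t)$ and $\bar h(\pi)=b_t^\top q^{\bar P,\pi}$. Since $M\in\mathcal M_t$, we have $\bar\rho_t\ge\rho$. So in a learning episode, $\hat\pi$ has margin at least $\rho/2$ in every model of $\mathcal M_t$. The projection set contains every feasible occupancy, so the projection exists.

**Feasibility.** Policies that pass (2) are feasible, and so are the two fallback policies. Suppose a search blend passes (3), and let $h=\bar h(\pi_\kappa)$. By (A.4) and $v_i\le1/4$, we have $g_i\le\underline g_{t,i}+2\sqrt{b_t}$. Also $V_i^{\bar M}(\hat\pi)\le\alpha_i$ and $\kappa\bar h(\hat\pi)\le h$. Cauchy–Schwarz gives
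$$\kappa\,g_i^\top q^{\bar P,\hat\pi}\le\kappa\alpha_i+2\sqrt{L\kappa h}.$$
Lemma 3.1 then yields $V_i^M(\pi_\kappa)\le(1-\kappa)\beta_i+\kappa\alpha_i+d/2\le\alpha_i$.

In the mixture variant, let $\kappa$ be the probability of running $\hat\pi$. The mixture has margin at least $(1-\kappa)d+\kappa\underline\rho_t(\hat\pi)\ge0$.

**Search episodes of MM-OPS.** The gap $\Gamma=\bar\rho_t-\underline\rho_t(\hat\pi)$ exceeds $\rho/2$. By Lemma A.2(b) and (A.7), $\bar h(\hat\pi)\ge cJ$. Let $\kappa=\kappa_t$ and $h=\bar h(\pi_\kappa)$. Then $h\ge c\kappa J$ by (1). Also $h=\bar h(\pi_t)$, including when the baseline is run as a fallback.

We claim that $h\ge c/\Psi_{\rm Mk}$. If $\kappa=1/2$, this follows from $1/J\le\Psi_{\rm mix}\le2\Psi_{\rm Mk}$. Otherwise, by continuity, each of the two tests either fails at $\kappa$ or holds with equality.

For test (3), since $J\le1$,
$$d/96\le\sqrt{L^3\kappa h}+Lh\le Ch\sqrt{L^3/J}.$$
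So $1/h$ is at most $C$ times the second term of $\Psi_{\rm Mk}$.

For test (2), there are $M'\in\mathcal M_t$ and $i$ with $V_i^{M'}(\pi_\kappa)\ge\alpha_i$. Using (1), $\bar h(\pi^\diamond)\le2h$ and Lemma A.2(b) twice,
$$\alpha_i\le V_i^{\bar M}(\pi_\kappa)+W(h)\le(1-\kappa)\beta_i+\kappa\alpha_i+W(2h)+W(h).$$
Thus $W(2h)\ge d/4$. By (A.7), $1/h$ is at most $C$ times the first term of $\Psi_{\rm Mk}$. This proves the claim.

Lemma A.2(a) now gives $b_t^\top q_t\ge c/(L\Psi_{\rm Mk})$. By (A.5), there are $\tilde O(LD\Psi_{\rm Mk})$ search episodes.

**Search episodes of the mixture variant.** We have $d\le2\Gamma$ and $-\underline\rho_t(\hat\pi)\le\Gamma$, so $\kappa\ge d/(3\Gamma)$. Lemma A.2(b) with the true model as reference gives $\Gamma\le2W(b_t^\top q^{P,\hat\pi})$. Hence
$$b_t^\top q_t\ge\kappa\,b_t^\top q^{P,\hat\pi}\ge\frac{c\,d\,\Gamma}{\sigma^2+L\Gamma}\ge\frac c{\Psi_{\rm mix}}.$$
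So there are $\tilde O(D\Psi_{\rm mix})$ search episodes.

**Learning episodes.** If $\kappa_t<1$, then $\underline\rho_t(\pi_{\kappa_t})\le0$ by continuity. By (1), the margin of $\pi_{\kappa_t}$ in $\bar M$ is at least $(1-\kappa_t)\rho/2$. So two models in $\mathcal M_t$ differ by at least $(1-\kappa_t)\rho/2$ on some cost of $\pi_{\kappa_t}$.

If $\kappa_t<1/2$, Lemma A.2 and (A.7) give $b_t^\top q_t\ge cJ/L$. There are $\tilde O(LD\Psi_{\rm mix})$ such episodes. We charge regret $L$ to each of them and to each search episode.

Let $U$ be the set of remaining episodes. For $t\in U$, Lemma A.2(b) with the true model as reference gives $(1-\kappa_t)\rho/2\le2W(b_t^\top q_t)$. By Cauchy–Schwarz and (A.5),
$$\sum_{t\in U}(1-\kappa_t)\le\tilde O\big(\sigma\sqrt{DT}/\rho+LD/\rho\big).\tag{B.1}$$

**Regret on $U$.** Membership in $U$ is predictable, so (A.3) may be applied to the losses $\ell_t\mathbf 1\{t\in U\}$. Put $\bar q_t=q^{\bar P,\pi_t}$. Since $\kappa_t\ge1/2$, we have $\hat q_t\le2\bar q_t\le2u_t$. Write
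$$\ell_t^\top(q_t-q^\star)=\ell_t^\top(q_t-\bar q_t)+\ell_t^\top(\bar q_t-\hat q_t)+(\ell_t-\hat\ell_t)^\top\hat q_t+\hat\ell_t^\top(\hat q_t-q^\star)+(\hat\ell_t-\ell_t)^\top q^\star$$
and sum over $U$. The first sum is bounded by (A.2), the second by $L$ times (B.1), and the fifth by (A.3).

In the third sum, $0\le\hat\ell_t^\top\hat q_t\le2L$. Each term has conditional mean at most $2\|u_t-q_t\|_1+2\gamma|X||A|$. Azuma's inequality adds $\tilde O(L\sqrt T)$, with failure probability $\delta/4$.

Every projection set is convex and contains $q^\star$. The standard mirror descent inequality therefore bounds the fourth sum by
$$\frac{L\log(|X|^2|A|)}\eta+\frac\eta2\sum_{t\in U}\sum_{x,a}\hat q_t(x,a)\hat\ell_t(x,a)^2\le\frac{L\log(|X|^2|A|)}\eta+\eta\sum_{t\in U}\|\hat\ell_t\|_1 .$$
Substituting $\eta$ and $\gamma$, and using $L/\rho\le\Psi_{\rm mix}$, completes the proof. ∎

## Appendix C: Proof of Theorem 2

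**A joint confidence bound.** Round each observed cost independently to a Bernoulli variable with the same mean. After $t$ episodes, let $N$ be the counts and $\hat M=(\hat P,\hat G)$ the empirical model, with arbitrary values at unvisited pairs. Put $\Lambda_t=\log((mL+1)/\delta)+D\log(t+1)$. With probability at least $1-\delta$, for all $t$, $i$ and $k$,
$$\sum_{x,a}N\,\mathrm{KL}(\hat P\,\|\,P)\le\Lambda_t,\qquad\sum_{x\in X_k,\,a}N\,\mathrm{kl}(\hat g_i,g_i)\le\Lambda_t.\tag{C.1}$$

This is the usual method of mixtures (see Jonsson et al., 2020). Put independent uniform priors on the rows. The ratio of the mixture likelihood to the true likelihood is a nonnegative supermartingale. For a row with $S$ outcomes, the mixture likelihood is at least $(N+1)^{-(S-1)}$ times the maximum likelihood. Apply Ville's inequality once to the transitions and once to each pair $(i,k)$.

For a Markov policy $\pi$, with the convention $0/0=0$, define
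$$r(\pi)=\min\Big\{L,\ \Lambda_t\max_{x,a}\frac{q^{\hat P,\pi}(x,a)}{N(x,a)}\Big\}.$$
Let $b=\frac12\mathsf H^2(\hat P,P)\le1$ row by row. By (C.1), the inequality $\mathsf H^2\le\mathrm{KL}$, Pinsker's inequality and Cauchy–Schwarz,
$$b^\top q^{\hat P,\pi}\le r(\pi),\qquad|g_i-\hat g_i|^\top q^{\hat P,\pi}\le L\sqrt{r(\pi)}.\tag{C.2}$$
Lemma A.1(ii) and $\mathrm{TV}\le\mathsf H$ then give
$$V_i^M(\pi)\le w_i(\pi):=\min\{L,\ V_i^{\hat M}(\pi)+5L\sqrt{r(\pi)}\}.$$

**Pilot phase.** For $\lceil\sqrt\Lambda\rceil$ episodes, follow $\pi^\diamond$ but take a uniform action with probability $d/L^2$ at each step. This changes each cost by at most $d$, so the policy is feasible. Let $\hat\rho$ be the Slater margin of the resulting empirical model. Let $\hat\pi$ be a Markov policy attaining it, perturbed in the same way with probability $d/(16L^2)$. Both are fixed from now on.

**Markov stages.** Set $B=10^6$ and
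$$\kappa_j=\frac{2^jd}{\sqrt B\,L^2},\qquad n_j=\frac{B\Lambda L^3\kappa_j}{d^2}.$$
Stage $j$ lasts $\lceil n_j\rceil$ episodes. Stage 0 runs $\pi^\diamond$. Stage $j\ge1$ runs the blend from $\pi^\diamond$ to $\hat\pi$ with weight $\kappa_j$, under the kernel $\hat P$ at the start of the stage. It begins only if three conditions hold:

- $\kappa_j\le1/2$;
- $\hat\pi$ is feasible in $\hat M$;
- the inequality in (3) holds with $\kappa=\kappa_j$ and $h=r(\pi^\diamond)+\kappa_jr(\hat\pi)$.

Otherwise the search runs $\pi^\diamond$ forever. After each stage, it stops and returns $(\hat\pi,w(\hat\pi))$ if $5L\sqrt{r(\hat\pi)}\le\hat\rho/4$.

On the event (C.1), Lemma 3.1 and (C.2) show that each blend is feasible, exactly as in Appendix B. So the search is $\delta$-safe.

**Duration.** Fix the instance and let $\delta\to0$. All limits below are in probability. The number of stages is bounded and they take $O(\Lambda)$ episodes, so $\Lambda_t=(1+o(1))\Lambda$.

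The pilot sends the count of every reachable pair to infinity. From then on $\hat g_i\to g_i$ on these pairs, and $q^{\hat P,\pi}=(1+o(1))q^{P,\pi}$ entrywise, uniformly in $\pi$. Hence $\hat\rho\to\rho$, and $\hat\pi$ has margin at least $15\rho/16-o(1)$ in every later empirical model.

The nonzero entries of $q^{P,\pi^\diamond}$ and $q^{P,\hat\pi}$ are bounded below independently of $\delta$. By (1) and the law of large numbers, after any stage $j$ with $\kappa_j\le1/4$, with probability tending to one,
$$r(\pi^\diamond)\le\frac{2\Lambda}{n_j},\qquad\text{and, if }j\ge1,\quad r(\hat\pi)\le\frac{2\Lambda}{n_j\kappa_j}.\tag{C.3}$$
Before stage 1 we use instead $\kappa_1r(\hat\pi)\le\kappa_1L=2\Lambda/n_0$. So $h\le6\Lambda/n_{j-1}$ before each stage $j\ge1$ with $\kappa_j\le1/2$. It follows that
$$\sqrt{L^3\kappa_jh}+Lh\le(\sqrt{12}+6)\,d/\sqrt B<d/96,$$
and the stage begins.

Let $j$ be the first index with $\kappa_j\ge40d/(\rho\sqrt{BL})$. Then $j\ge1$ and $\kappa_j\le80d/(\rho\sqrt{BL})\le1/4$. By (C.3), $5L\sqrt{r(\hat\pi)}\le\rho/5$ after stage $j$, so the search has stopped by then. Thus
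$$\tau\le2n_j+o(\Lambda)=O\big(L^{5/2}\Lambda/(d\rho)\big).$$
The certified margin is at least $(15/16-1/4)\rho-o(1)\ge\rho/2$.

**Mixture stages.** Keep the pilot and the stopping rule. Stage $j\ge0$ runs $\hat\pi$ with probability $\kappa_j=2^jd/(2L)$ for $\lceil n_j\rceil$ episodes, where $n_j=B\Lambda L^2\kappa_j/d^2$. It begins only if $\kappa_j\le1/2$ and $\kappa_j(w_i(\hat\pi)-\alpha_i)\le d/2$ for all $i$. These conditions ensure feasibility.

Stage 0 always begins. The bound on $r(\hat\pi)$ in (C.3) now holds after every stage. It gives $5L\kappa_j\sqrt{r(\hat\pi)}\le15d/\sqrt B$ before stage $j\ge1$, so each stage with $\kappa_j\le1/2$ begins. The search has stopped after the first stage with $\kappa_j\ge40d/(\rho\sqrt B)$. That stage has $\kappa_j\le d/(2\rho)$, so $\tau=O(L^2\Lambda/(d\rho))$. ∎

## Appendix D: Proof of Theorem 3

### D.1 The Instances

Let $K=\lfloor(L-1)/2\rfloor\ge L/4$ and $Z=L-1-K\ge L/3$. Put
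$$\bar d=\frac dZ,\qquad\bar\rho=\frac\rho Z,\qquad\mu=\frac{\sigma^2}{8L^2},\qquad\nu=\frac\mu{K+1},\qquad\lambda=1-2\nu .$$
Then $\mu\le1/8$, $\lambda^{K+1}\ge3/4$ and $J\le1/L$. If $\mu\ge256\bar d$, define
$$p=\frac1K\min\big\{\mu,\ 256\bar d\sqrt{L/J}\big\},\qquad\epsilon_1=\frac{128\bar d}K\le\frac p2 .$$
Otherwise set $p=\epsilon_1=0$. In both cases let $\epsilon_2=64\bar\rho/(K+1)$, so that $(K+1)\epsilon_2\le1/2$.

**States and transitions.** The corridor has states $c_k\in X_k$ for $0\le k\le K$, with $c_0=x_0$. Every episode ends in an *outcome*, which is a deterministic chain occupying the last $Z$ steps. The outcomes are the goal $c_{K+1}$, the noise outcomes $o_+,o_-$, and the exits $o_0,\dots,o_K$. A move that skips layers passes through deterministic dummy states. The two actions $\mathsf b,\mathsf e$ differ only at $c_0,\dots,c_K$.

In the instance $M_0$:

- Action $\mathsf e$ at $c_k$ leads to $c_{k+1}$ with probability $\lambda$, and to each of $o_+,o_-$ with probability $\nu$.
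- Action $\mathsf b$ at $c_k$, for $k\ge1$, leads to $o_k$.
- Action $\mathsf b$ at $c_0$ leads to each of $c_1,\dots,c_K,o_1,\dots,o_K$ with probability $p$, and to $o_0$ otherwise.

**Costs and losses.** Each outcome has a label $(w,z)$, where $w\in\mathbb R$ and $z=(z_0,\dots,z_K)$. All entries are zero except the following, where $j,k\in[K]$:
$$w(c_{K+1})=-\frac{\bar\rho-\bar d}{\lambda^{K+1}},\qquad w(o_\pm)=\pm\frac14,$$
$$z_0(o_k)=\frac{(-1)^k}4,\qquad z_j(o_k)=\frac{\lambda^{j-k}}4\mathbf 1\{k\le j\},\qquad z(o_0)=-\frac{2p}{1-2Kp}\sum_{k=1}^Kz(o_k).$$
For each $0\le j\le K$ and each sign there is a constraint with threshold $Z/2$. Its cost is $\frac12-\bar d+w\pm z_j\in[0,1]$ at each step of an outcome, and zero elsewhere. The margin of a policy is therefore
$$Z\big(\bar d-Ew-\|Ez\|_\infty\big).\tag{D.1}$$
There are $2K+2\le L+1$ constraints. When $K=1$ we have $z_0=-z_1$, so only two are distinct. The loss is 1 at each step of an exit and 0 elsewhere.

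**Parameters.** The baseline always plays $\mathsf b$. It has $Ew=0$ and $Ez=0$, so we take $\beta_i=\alpha_i-d$. Always playing $\mathsf e$ gives margin $\rho$ and zero loss. No policy reaches the goal with probability above $\max\{\lambda^{K+1},Kp\}=\lambda^{K+1}$, and the noise outcomes cancel in $Ew$. So the Slater margin is $\rho$.

Costs are deterministic and values lie in $[0,Z]$. The pair $(c_0,\mathsf b)$ contributes at most $2KpZ^2$ to the squared noise level, and each $(c_k,\mathsf e)$ contributes at most $2\nu Z^2$. The total is at most $4\mu Z^2\le\sigma^2$.

**Alternatives.** We use two modifications of $M_0$.

- In $M_1$, the pair $(c_0,\mathsf b)$ leads to $c_k$ with probability $p+(-1)^k\epsilon_1$ and to $o_k$ with probability $p-(-1)^k\epsilon_1$, for each $k\in[K]$.
- In $M_2$, each pair $(c_k,\mathsf e)$ leads to $o_+$ with probability $\epsilon_2$, and otherwise behaves as in $M_0$.

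Neither change affects the law of the baseline's outcome. All three instances therefore satisfy Assumption 1 with the same input. Call a policy *admissible* if it is feasible in all three. We write $E_0,E_1,E_2$ for expectations in these instances.

### D.2 Admissible Policies Explore Little

Let $f_k$ be the probability in $M_0$ that a given policy plays $\mathsf e$ at $c_k$. Put
$$\bar f=\frac1{K+1}\sum_{k=0}^Kf_k,\qquad s=\bar d+2\bar\rho f_K .$$

**Lemma D.1.** *Every admissible policy, with or without memory, satisfies $s\le\frac85\bar d$, $f_K\le\frac3{10}$, $f_0\le\frac12$ and $\bar f\le d/(5\rho)$.*

*Proof.* In $M_0$ we have $-E_0w\le2\bar\rho f_K$. By (D.1), feasibility gives $\|E_0z\|_\infty\le s$.

For $k\ge1$, exit $o_k$ has probability $\lambda f_{k-1}-f_k+2p(1-f_0)$. Exit $o_0$ has probability $(1-2Kp)(1-f_0)$. Hence $E_0z=\sum_{k=1}^K(\lambda f_{k-1}-f_k)z(o_k)$. For $j\ge1$, coordinate $j$ telescopes to $(\lambda^jf_0-f_j)/4$. Therefore
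$$|f_j-\lambda^jf_0|\le4s\qquad(0\le j\le K).\tag{D.2}$$
In particular, $\bar f\ge f_K-8s$.

In $M_2$, the probability of each history ending at $(c_k,\mathsf e)$ is multiplied by a factor in $[(1-\epsilon_2)^K,1]\subseteq[\frac12,1]$. So
$$E_2w\ge\frac{\epsilon_2}8\sum_{k=0}^Kf_k-2\bar\rho f_K .$$
Feasibility in $M_2$ requires $E_2w\le\bar d$, which gives $8\bar\rho\bar f\le s$.

Since $64\bar\rho\le1/2$, the two bounds on $\bar f$ give $8\bar\rho f_K\le3s/2$. Thus $s-\bar d\le3s/8$, that is, $s\le8\bar d/5$. The bounds on $f_K$ and $\bar f$ follow. Finally, (D.2) gives $f_0\le\frac43(f_K+4s)\le\frac12$. ∎

The next lemma is the only place where we use the Markov property.

**Lemma D.2.** *If $p>0$, every admissible Markov policy satisfies $\bar f\le2p+32\bar d$.*

*Proof.* For $k\in[K]$, let $\theta_k=\pi(\mathsf e\mid c_k)$, and let $y_k$ be the expected value of $z_0$ starting from $c_k$. Because the policy is Markov, $y_k$ does not depend on how $c_k$ was reached. It is also the same in $M_0$ and $M_1$. With $y_{K+1}=0$,
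$$y_k=(1-\theta_k)\frac{(-1)^k}4+\theta_k\lambda y_{k+1}.$$

Put $a_k=\frac14-(-1)^ky_k\ge0$. Then $a_K=\theta_K/4$, and for $k<K$,
$$a_k=\theta_k\Big(\tfrac14+\lambda\big(\tfrac14-a_{k+1}\big)\Big)\ge\frac{\theta_k}4-a_{k+1}.$$
So $\sum_ka_k\ge\frac18\sum_k\theta_k$. The alternating signs in $M_1$ make these contributions add up:
$$E_0z_0-E_1z_0=(1-f_0)\,\epsilon_1\sum_{k=1}^Ka_k\ge\frac{\epsilon_1}{16}\sum_{k=1}^K\theta_k .$$

No path is more than $3/2$ times as likely in $M_1$ as in $M_0$. Feasibility in $M_1$ therefore gives $|E_1z_0|\le3s/2$. So the left side is at most $5s/2\le4\bar d$, and $\sum_k\theta_k\le K/2$.

Choose $k\in[K]$ with $\theta_k\le1/2$. By (D.2),
$$2f_k\le\lambda f_{k-1}+p\le f_k+8s+p .$$
Using (D.2) twice more, every $j$ satisfies $f_j\le\frac43(f_k+4s)+4s\le\frac43p+20s\le2p+32\bar d$. ∎

### D.3 Information per Episode

At a pair $(c_k,\mathsf e)$, the relative entropy from $M_0$ to $M_2$ is at most the $\chi^2$-divergence, which is at most
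$$\frac{\epsilon_2^2}{\nu+\epsilon_2}+\frac{\epsilon_2^2}{1-\epsilon_2}\le\frac{2\epsilon_2^2}{\nu+\epsilon_2}.$$
Let $\mathrm{KL}_j$ be the relative entropy of one episode from $M_0$ to $M_j$. Then
$$\mathrm{KL}_2\le\frac{2\bar f\,(64\bar\rho)^2}{\mu+64\bar\rho}\le C\bar fJ,\qquad\mathrm{KL}_1\le-Kp\log\Big(1-\frac{\epsilon_1^2}{p^2}\Big)\le\frac{C\bar d^2}{Kp},$$
where the second bound is for $p>0$.

*Arbitrary learners.* Here we discard $M_1$ and require feasibility only in $M_0$ and $M_2$, which is all that Lemma D.1 used. That lemma gives $\mathrm{KL}_2\le CdJ/\rho=C/\Psi_{\rm mix}$.

*Markov learners.* If $p=0$, then $\sigma^2\le CLd$. So $\Psi_{\rm Mk}\le CL/d\le C\Psi_{\rm mix}$, and the previous case suffices.

If $p>0$, then $\sigma^2\ge Ld$. The choice of $p$, Lemma D.2 and $J\le1/L$ give
$$\mathrm{KL}_1\le C\max\Big\{\frac{d^2}{\sigma^2},\ \frac{d\sqrt J}{L^{3/2}}\Big\}\le\frac C{\Psi_{\rm Mk}},\qquad\mathrm{KL}_2\le C(p+\bar d)J\le\frac{Cd\sqrt J}{L^{3/2}}\le\frac C{\Psi_{\rm Mk}} .$$

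### D.4 Change of Measure

Let $\Psi$ be the relevant rate and $n=\min\{T,\lceil c\Psi\Lambda\rceil\}$. Stop the interaction as soon as the learner has chosen a policy that is not admissible, or has chosen $\pi_n$. Do not execute this last policy.

The stopped history contains at most $n-1$ episodes, all admissible. By the chain rule, its relative entropy from $M_0$ to each alternative in use is at most $C(n-1)/\Psi$. This is at most $\Lambda/32$ when $c$ is small enough.

Let $F_j$ be the event that the last policy chosen is infeasible in $M_j$. Safety gives $\Pr_j(F_j)\le\delta$. For $\delta\le1/16$,
$$\mathrm{kl}(1/4,\delta)\ge\Lambda/4-0.57>\Lambda/32 .$$
By data processing, $\Pr_0(F_j)<1/4$ for each alternative. Also $\Pr_0(F_0)\le\delta$. So in $M_0$, with probability at least $1/2-\delta$, all of $\pi_1,\dots,\pi_n$ are admissible.

By Lemma D.1, each of these policies has margin at most $Zs\le2d$. It avoids the exits with probability $\lambda f_K+2\mu\bar f\le1/2$, so its expected loss is at least $Z/2\ge L/6$. The comparator has zero loss, and later episodes contribute nonnegative regret. Hence $R_T\ge Ln/6$. ∎
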